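# Metric Clustering From Linearly Many Triplet Comparisons

Claude

*Autonomous unpublished manuscript*

***Abstract*—People who are asked whether item $a$ is closer to item $b$ or to item $c$ often fall into subgroups with different notions of similarity. Tatli and Vinayak showed that these subgroups can be found from the answers alone, without item features. When triplets are drawn from all those on $N$ items, their guarantee requires order $N^3$ answers. We show that order $Nd$ answers suffice, in polynomial time, when each subgroup has its own unknown $d$-dimensional Euclidean metric with a constant relative margin. The number of answers per user depends on neither $N$ nor $d$, and the total is optimal in this regime. The guarantee allows noise, outliers and any number of subgroups, and it holds for all subgroup proportions outside a small exceptional set. For regular metrics, including those of items sampled from a fixed density, we prove that $O(N)$ answers suffice for all proportions. Regularity cannot be dropped: two balanced subgroups in $\mathbb R^3$ can be as hard to separate as noisy 3-XOR. Finally, we determine the sharp threshold for exact clustering and show that it is the same as if the metrics were known.**

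***Index Terms*—metric learning, triplet comparisons, clustering, low-rank matrix recovery, statistical-computational gaps**

## I. Introduction

Similarity judgments are a basic source of information about how people organize a set of objects. They are commonly collected as triplet comparisons and summarized by an embedding whose distances agree with the answers [2]. For a single $d$-dimensional embedding of $N$ items, about $Nd$ answers are necessary and sufficient for accurate prediction, up to logarithmic factors [3], [4].

A diverse population may need several metrics [5], [6], and it is rarely known who uses which. Tatli and Vinayak [1] formulated this *metric clustering* problem. They analyzed a nuclear norm program on the user-triplet matrix for two subgroups, leaving more subgroups and general outliers open. Their method needs no item features, but it treats the triplets as unrelated columns, and its guarantee requires a constant number of answers per column on average. On the pool of all triplets this is order $N^3$ answers. Discovering the subgroups then costs far more than learning their metrics afterwards.

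Existing tools do not close this gap. With $m$ users giving $k$ answers each, methods for bipartite block models need $mk^2\gtrsim N^3$ [7]–[9]. Wu et al. [10] compress pairwise comparisons into net wins before clustering users. Doing so for each anchor $a$ still leaves $N^2$ coordinates. Efficient methods for learning from small batches use observed covariates [11], and empirical risk minimization over several labeling functions is intractable in general [12].

**Our Contributions.** We show that the subgroups can be found efficiently with the same order of data that is needed to learn one metric.

1. *Optimal sample size.* One convex program on an $N\times N$ matrix clusters the users from $O(Nd)$ answers, with a bounded number per user, outside a small set of subgroup proportions. We prove a matching lower bound.
2. *The exceptional proportions.* The obstacle is that differences between subgroups might cancel when answers are pooled. We prove that regular metrics cannot be hidden in this way. We also construct metrics in $\mathbb R^3$ that can, and obtain a polynomial statistical-computational gap under the noisy 3-XOR conjecture.
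3. *Exact clustering.* We find the sharp number of answers per user at which every user can be placed correctly.

Our estimator uses trimming and singular value thresholding from matrix completion [13], [14]. We also borrow a sign argument of Chow [15], the grouping of items by similar rows [16], the refinement of a rough clustering [17], and the link between tensor problems and 3-XOR [18]. The main new steps are the separation of subgroups by a single score (Lemma 4), the absence of cancellation (Lemma 6), and the construction in $\mathbb R^3$.

Section II describes the model and the algorithm. Section III states the results, and Section IV proves them.

## II. Modeling Metric Clustering Through a Pooled Rank Matrix

### A. Problem Setting and Assumptions

The items are $[N]$, and the pool $\mathcal T=[N]^3$ consists of all ordered triplets $t=(a,b,c)$. Among $m$ users there are $K\ge2$ subgroups, each with at least $\alpha m$ members. Subgroup $j$ has an unknown metric $\mathrm d_j$ on the items, with $\mathrm d_j(a,b)\neq \mathrm d_j(a,c)$ for $b\ne c$. Its noiseless answer is
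$$f_j(t)=\operatorname{sign}\big(\mathrm d_j(a,b)-\mathrm d_j(a,c)\big),$$
where $\operatorname{sign}0=0$.

The remaining $\eta m\le\alpha m/4$ users are outliers. Each has an arbitrary answer function $\mathcal T\to[-1,1]$, fixed before sampling. We write $w=(w_1,\dots,w_K)$ for the proportions of the subgroups among the non-outliers. We assume the following.

**A1.** (*Partial observations*) Independently, each user answers a Poisson$(k)$ number of independent uniform triplets.

**A2.** (*Noisy answers*) Given the triplets, the answers $y\in\{\pm1\}$ are independent. A user with answer function $f$ has $\mathbb E[y\mid t]=\rho f(t)$, where $\rho=1-2q$ and $q<1/2$ is the flip probability.

As in [1], the learner does not choose who answers what. The sampling scheme of [1], in which each triplet is answered with probability $r=k/N^3$, is within total variation $mk^2/N^3$ of A1.

The metrics are *Euclidean of dimension $d$* if $\mathrm d_j(a,b)=\|x^j_a-x^j_b\|_2$ for unknown points $x_a^j\in\mathbb R^d$. This includes Mahalanobis metrics of rank at most $d$, but the embeddings of different subgroups need not be related.

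A partition of the users into $K$ parts *misplaces* at most $\epsilon m$ users if, under some matching of parts to subgroups, at most $\epsilon m$ subgroup members are in the wrong part. Outliers may be placed anywhere.

### B. Optimization Approach

For $N\times N$ matrices let $\langle \mathbf X,\mathbf Y\rangle=N^{-2}\sum_{a,b}\mathbf X(a,b)\mathbf Y(a,b)$. The symbols $\|\mathbf X\|$, $\|\mathbf X\|_{\rm op}$ and $\|\mathbf X\|_*$ denote the Frobenius, spectral and nuclear norms of $\mathbf X/N$. Singular values are normalized in the same way.

Define the *rank matrix* of subgroup $j$ and the *pooled rank matrix* by
$$\mathbf R_j(a,b)=\frac1N\sum_c f_j(a,b,c),\qquad \mathbf P=(1-\eta)\sum_jw_j\mathbf R_j+\eta\mathbf R_0,$$
where $\mathbf R_0$ is the corresponding average over the outliers. If $b$ is the $\pi$-th closest item to $a$, then $\mathbf R_j(a,b)=(2\pi-N-1)/N$.

The algorithm estimates $\mathbf P$ and measures how well each user agrees with it. It has parameters $D$, $\lambda$ and $\kappa$. We first split the answers into two halves by fair coins. By Poisson thinning, the halves are independent.

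1. *Pool.* Thin the first half to $DN$ answers in expectation. Let $\mathbf Y(a,b)$ be a uniformly chosen answer to a triplet $(a,b,\cdot)$, or $0$ if there is none. Zero out the rows and columns with more than $4D$ nonzero entries. Divide by $\rho(1-e^{-D/N})$ to obtain $\widehat{\mathbf P}$.
2. *Denoise.* Compute $\widehat{\mathbf S}=S_\lambda(\widehat{\mathbf P})$, where
$$S_\lambda(\mathbf X)=\arg\min_{\mathbf S}\ \tfrac12\|\mathbf S-\mathbf X\|^2+\lambda\|\mathbf S\|_*. \tag{1}$$
This replaces each singular value $\sigma$ by $(\sigma-\lambda)_+$.
3. *Score.* Clip the entries of $\widehat{\mathbf S}$ to $[-240/\kappa,240/\kappa]$, obtaining $\mathbf T$. Give user $u$ the score $Z_u=\frac{2}{k\rho}\sum y\,\mathbf T(a,b)$, summed over that user's answers in the second half.
4. *Group.* Call a user *central* if at least $\alpha m/2$ scores are within $\kappa/10$ of theirs. Choose a maximal set of central users whose scores are more than $\kappa/2$ apart. Assign every user to the chosen user with the nearest score.

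### C. Key Quantities and Additional Notation

The following quantities govern success.

- The *disagreement* is $\Delta=\min_{i\ne j}\Pr_t[f_i(t)\ne f_j(t)]$.
- The subgroups are *$(\ell,s)$-separated* if, for each $i\neq j$, some matrix $\mathbf H$ of rank at most $\ell$ satisfies $\|\mathbf H\|=1$ and $\langle\mathbf R_i-\mathbf R_j,\mathbf H\rangle\ge s$.
- Put $L_j(t)=\mathrm d_j(a,b)^2-\mathrm d_j(a,c)^2$. The metrics have *margin* $\gamma$ if $\Pr_t\big[|L_j|<\gamma(\mathbb E_tL_j^2)^{1/2}\big]\le\Delta/2$ for every $j$.
- A metric is *$(n,\delta)$-resolvable* if there is a scale $h>0$ with two properties. All but $\delta N$ items can be divided into at most $n$ cells of diameter at most $h$. Also, $\Pr_t[|\mathrm d(a,b)-\mathrm d(a,c)|\le8h]\le\delta$.
- A family of instances indexed by $N$ is *regular* if, for every $\delta>0$, there is an $n(\delta)$ such that all its metrics are $(n(\delta),\delta)$-resolvable for large $N$.

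We use $C$ and $c_0$ for positive absolute constants, which may change between occurrences. Algorithms are given $k$, $q$ and bounds on the parameters in each hypothesis.

## III. Main Results

### A. Conditions for success and failure

**Theorem III.1 (Condition for success).** *Suppose that the subgroups are $(\ell,s)$-separated. Let $0<\beta<1$ and $0<\epsilon<\alpha/4$, and set*
$$\lambda=\frac{\beta s}{8\sqrt\ell},\qquad\kappa=\frac{\beta s^2}{16},\qquad D=\frac{C\ell}{\rho^2\beta^4s^6}.$$
*For fixed metrics and outliers, there is an exceptional set $W=\bigcup_{i<j}W_{ij}$ of proportions with the following properties.*

1. *If only $w_i$ and $w_j$ vary, the values of $w_i$ for which $w\in W_{ij}$ form an interval of length at most $\beta$. The set $W$ occupies at most a fraction $K^3\beta$ of the simplex.*
2. *If $w\notin W$, $N\ge D$, and*
$$mk\ge2DN,\qquad k\ge\frac{C\log(1/\epsilon)}{\rho^2\beta^2s^4},$$
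*then the algorithm misplaces at most $\epsilon m$ users with probability at least $1-\epsilon-C/N$.*

Euclidean metrics satisfy the separation hypothesis.

**Proposition 1 (Euclidean metrics).** *Suppose that the metrics are Euclidean of dimension $d$.*

1. *If they have margin $\gamma$, they are $(2d+2,\ \gamma\Delta/3)$-separated.*
2. *Without any margin, they are $((C/\Delta)^{2d+2},\ \Delta/2)$-separated.*

Thus, for fixed $\gamma,\Delta,q,\beta,\epsilon$, it suffices to have **$O(Nd)$ answers in total and $O(1)$ per user**.

**Remark 1.** Suppose that each embedding is sampled independently across items from a fixed log-concave density. The Carbery–Wright inequality [19] states that a quadratic $L$ satisfies $\Pr[|L|\le\gamma(\mathbb EL^2)^{1/2}]\le C\sqrt\gamma$ under any such law. By the law of large numbers, the margin is therefore at least $c_0\Delta^2$ for large $N$. This bound depends on neither the dimension nor the conditioning of the metric.

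The next theorem shows that the order $Nd$ is optimal when $k$ is bounded. For fixed $d$, the order $N$ is optimal for every $k$.

**Theorem III.2 (Conditions for failure).** *Let $K=2$, $m\geq 2$ and $2\le d\le N$. Draw all points $x_a^1,x_a^2$ independently and uniformly from the unit sphere in $\mathbb R^d$. Put each user in subgroup $1$ independently with any probability $p\in(0,1)$. If*
$$mk\le c_0N\max\{1,\ d/k\},$$
*then every algorithm misplaces at least $\min\{p,1-p\}\,m/3$ users in expectation, even when $q=0$.*

These instances belong to the class covered by Proposition 1(1). Here $L_j=2(x_a^j)^\top(x_c^j-x_b^j)$ has mean square $O(1/d)$, and it has magnitude at least $c_0/\sqrt d$ with probability at least $0.9$. For large $N$, Markov's inequality and bounded differences give $\Delta\ge1/3$ and an absolute constant margin with probability at least $0.99$.

### B. Analysis of the exceptional proportions

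For two subgroups in fixed dimension, only nearly equal sizes can cause trouble.

**Proposition 2 (Two unequal subgroups).** *Let $K=2$ and $\eta=0$, with arbitrary Euclidean metrics of dimension $d$ and $|w_1-\frac12|\ge\beta$. There is $C'=C'(d,\Delta,q,\beta)$ such that, for suitable parameters, the success guarantee of Theorem III.1 holds whenever $N\ge C'$, $mk\ge C'N$ and $k\ge C'\log(1/\epsilon)$.*

For regular metrics, a richer score removes the exceptional set entirely.

**Theorem III.3 (Success for all proportions).** *For a regular family there is a constant $C'$, depending only on $n(\cdot),K,\alpha,\Delta,q$, and a polynomial-time algorithm with the following guarantee. Let $N$ be large and $0<\epsilon<\alpha/4$. If*
$$\eta\le1/C',\qquad mk\ge C'N,\qquad k\ge C'\log(1/\epsilon),$$
*then, for every $w$, the algorithm misplaces at most $\epsilon m$ users with probability at least $1-\epsilon-C/N$.*

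**Remark 2.** Items sampled independently from a fixed law on any separable metric space are almost surely regular, provided that ties have probability zero. To see this, choose $h$ so that near ties have probability below $\delta/2$. Cover mass $1-\delta/2$ by finitely many sets of diameter at most $h$, and apply the law of large numbers. The $K$ representations of an item may depend on each other arbitrarily. In particular, Theorem III.3 covers Gaussian items with equally large subgroups, the model simulated in [1].

We next show that some restriction on the proportions or the geometry is needed, assuming a standard conjecture [20], [21].

*Noisy 3-XOR conjecture.* Fix $0<q<1/2$ and $\zeta>0$, and draw $n$ uniform hidden signs. A sample consists of three uniform indices and the product of their signs, flipped with probability $q$. No randomized polynomial-time algorithm distinguishes $n^{3/2-\zeta}$ such samples, with constant advantage, from samples whose labels are fair coins.

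**Theorem III.4 (A computational gap in $\mathbb R^3$).** *Fix $q,\zeta\in(0,1/2)$. Consider instances with $K=2$, $\eta=0$, $m=N/2$, $\alpha=1/3$, $\Delta\ge1/9$, and Euclidean metrics of dimension $3$.*

1. *If $k\ge C\rho^{-2}\log N$, exhaustive search misplaces at most $m/100$ users with probability $1-o(1)$.*
2. *Let $k=N^{1/2-\zeta}$. Under the noisy 3-XOR conjecture, no polynomial-time algorithm misplaces at most $m/4$ users with probability at least $2/3$ on every such instance.*

### C. Exact clustering

Let $I=\Delta\big(1-2\sqrt{q(1-q)}\big)$.

**Theorem III.5 (Sharp threshold).** *Fix $K$, $\alpha$, $\zeta>0$ and $0<q<1/2$. Let $\Delta$ be bounded below, $\eta=0$, $m,N\to\infty$ and $mk/N\to\infty$. Suppose either that the family is regular, or that it is Euclidean of fixed dimension and $w\notin W$ for a fixed $\beta$ and the parameters of Proposition 1(2).*

1. *If $kI\ge(1+\zeta)\log m$, then with probability $1-o(1)$ a polynomial-time algorithm places every user correctly. It also recovers each $f_j$ on all but an $o(1)$ fraction of $\mathcal T$.*
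2. *Suppose that $kI\le(1-\zeta)\log m$ and that labels are drawn independently with fixed positive probabilities. Then every algorithm fails to recover the partition with probability $1-o(1)$, even if it knows the metrics.*

The program in [1] aims at every entry of the noiseless user-triplet matrix. Theorem III.5 recovers the partition exactly, and that matrix up to a vanishing fraction of its entries.

## IV. Proofs

### A. Failure Conditions

We prove Theorem III.2. Fix a user $u$ and reveal the labels of all other users. We may assume that the answers are noiseless. Triplets with a repeated item have the same answers in both subgroups, so we ignore them.

Let $Q_j$ be the law of the answers of $u$ when $u$ belongs to subgroup $j$, conditional on all triplets and on the other users' labels and answers. Every guess of the label of $u$ is wrong with probability at least
$$\min\{p,1-p\}\big(1-\mathbb E\,\mathrm{TV}(Q_1,Q_2)\big). \tag{2}$$
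A partition that misplaces a fraction $\epsilon$ of the users decides whether a random pair shares a subgroup with error at most $2\epsilon$. Such a decision gives a guess for one label from the other. It therefore suffices to prove $\mathbb E\,\mathrm{TV}(Q_1,Q_2)\le1/3$.

Drop the index $j$. Let $\Pi$ be a Poisson$(mk)$ collection of uniform triplets, and let $t=(a,b,c)$ be an independent uniform triplet of distinct items. Put $B=\mathbb E[f(t)\mid t,\Pi,f|_\Pi]$. We claim that
$$\mathbb E\,\mathrm{KL}(Q\,\|\,\text{uniform})\le k\,\mathbb EB^2. \tag{3}$$
A sign with mean $z$ has divergence at most $z^2$ from a fair coin. Apply the chain rule to the answers of $u$. By Jensen's inequality, each expected squared conditional mean can only increase if we reveal $f$ on all the other sampled triplets. The Mecke formula for Poisson processes then gives (3). We now bound $\mathbb EB^2$ in two ways.

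*Sparse observations.* Suppose that no chain of intersecting triplets in $\Pi$ joins $a$ to $b$ or $c$. Negate all points in the connected component of $a$. This preserves their law and all answers on $\Pi$, but reverses $f(t)=\operatorname{sign}(x_a^\top(x_c-x_b))$. Hence $B=0$.

The expected number of chains of $l$ distinct triplets joining two given items is at most $N^{l-1}(6mk/N^2)^l$. If $mk\le N/12$, summing over $l$ gives
$$\mathbb EB^2\le24mk/N^2. \tag{4}$$

*High dimension.* Let $n_a$ count the triplets of $\Pi$ containing $a$, so that $\mathbb En_a\le3mk/N$. Except with probability $12mk/N^2$, none of them contains $b$ or $c$. In that case reveal all points other than $x_a$.

The answers locate $x_a$ in one of at most $2^{n_a}$ cells of the sphere. The direction $v$ of $x_c-x_b$ is uniform and independent of these cells and of $x_a$. If $x,x'$ are independent and uniform in a cell of measure $\nu$, then
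$$\mathbb E_v\big(\mathbb E_x\operatorname{sign}(x^\top v)\big)^2=\frac2\pi\,\mathbb E\arcsin(x^\top x')\le\|\mathbb Ex\|_2^2+\mathbb E(x^\top x')^2 .$$

For a unit vector $e$, the average of $\exp(d(x^\top e)^2/4)$ over the whole sphere is at most $2$. Jensen's inequality on the cell gives $\mathbb E(x^\top e)^2\le(4/d)\log(2/\nu)$. The last display is therefore at most $(8/d)\log(2/\nu)$.

Averaging over cells gives at most $(8/d)(1+n_a)\log2\le12n_a/d$ when $n_a\ge1$. When $n_a=0$, the conditional mean is zero. Since $d\le N$, we obtain
$$\mathbb EB^2\le48mk/(Nd). \tag{5}$$

Under the hypothesis of the theorem, either (4) or (5) bounds (3) by $48c_0$. For small $c_0$, Pinsker's inequality gives $\mathbb E\,\mathrm{TV}(Q_1,Q_2)\le1/3$. ∎

### B. Proof of Theorem III.1 (Success)

**Lemma 1.** *If $1\le D\le N$ and $mk\ge2DN$, then $\|\widehat{\mathbf P}-\mathbf P\|_{\rm op}\le C/(\rho\sqrt D)$ with probability at least $1-C/N$.*

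*Proof:* We use the following theorem of Le, Levina and Vershynin [22]. Consider a graph on $n$ vertices with independent edges of probabilities $p_{ij}$ and adjacency matrix $\mathbf A$, and put $d_0=n\max p_{ij}$. With probability at least $1-1/n$, the following holds for every set of at most $10n/d_0$ vertices. If deleting the edges at those vertices leaves maximum degree $d'$, then the resulting adjacency matrix is within $C(\sqrt{d_0}+\sqrt{d'})$ of $\mathbb E\mathbf A$ in the unnormalized spectral norm.

Before trimming, the entries of $\mathbf Y$ are independent. Each is nonzero with probability $p_0=1-e^{-D/N}\in[D/(2N),D/N]$, and $\mathbb E\mathbf Y=p_0\rho\mathbf P$.

A row has more than $4D$ nonzero entries with probability at most $e^{-D}$. By Chebyshev's inequality, at most $5N/D$ rows do so, except with probability $1/N$. The same holds for columns.

Apply the cited theorem to the bipartite graphs of positive and of negative entries, with $n=2N$, $d_0\le2D$ and $d'\le4D$. Subtract the two matrices and divide by $p_0\rho N$. ∎

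**Lemma 2.** *For all $\mathbf X,\mathbf X'$, we have $\|\mathbf X-S_\lambda(\mathbf X)\|_{\rm op}\le\lambda$ and*
$$\|S_\lambda(\mathbf X')-S_\lambda(\mathbf X)\|^2\le\langle S_\lambda(\mathbf X')-S_\lambda(\mathbf X),\mathbf X'-\mathbf X\rangle. \tag{6}$$
*If $e_0=\|\widehat{\mathbf P}-\mathbf P\|_{\rm op}\le\lambda/2$, then $\operatorname{rank}\widehat{\mathbf S}\le4/\lambda^2$ and $\|\widehat{\mathbf S}-S_\lambda(\mathbf P)\|\le3e_0/\lambda$.*

*Proof:* By optimality in (1), $\mathbf X-S_\lambda(\mathbf X)$ is a subgradient of $\lambda\|\cdot\|_*$ at $S_\lambda(\mathbf X)$. Subgradients have spectral norm at most $\lambda$, and their monotonicity is exactly (6).

Since $\|\mathbf P\|\le1$, at most $4/\lambda^2$ singular values of $\mathbf P$ exceed $\lambda/2$. Weyl's inequality gives the rank bound. Thus $\mathbf E=\widehat{\mathbf S}-S_\lambda(\mathbf P)$ has rank at most $5/\lambda^2$, and (6) yields $\|\mathbf E\|^2\le e_0\|\mathbf E\|_*\le\sqrt5\,e_0\|\mathbf E\|/\lambda$. ∎

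Define the ideal scores $\mu_j=\langle\mathbf R_j,S_\lambda(\mathbf P)\rangle$.

**Lemma 3.** *Let $0<\lambda,\kappa\le1$, and suppose that $|\mu_i-\mu_j|\ge\kappa$ for all $i\ne j$. If $D=C/(\rho\lambda\kappa)^2\le N$, $mk\ge2DN$ and $k\ge C\log(1/\epsilon)/(\rho\kappa)^2$, then the success guarantee of Theorem III.1 holds.*

*Proof:* By Lemmas 1 and 2, we have $\|\widehat{\mathbf S}-S_\lambda(\mathbf P)\|\le\kappa/60$ except with probability $C/N$. Condition on a first half for which this holds.

Then $\|\widehat{\mathbf S}\|\le2$, so clipping changes the entries by at most $\|\widehat{\mathbf S}\|^2\kappa/240\le\kappa/60$ on average. For $u$ in subgroup $j$, the mean $\mathbb EZ_u=\langle\mathbf R_j,\mathbf T\rangle$ is therefore within $\kappa/30$ of $\mu_j$.

Bernstein's inequality for a sum $X$ of Poisson$(k')$ independent copies of a variable $\xi$ with $|\xi|\le\Lambda$ states that
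$$\Pr[|X-\mathbb EX|\ge z]\le2\exp\Big(-\frac{z^2}{2k'\mathbb E\xi^2+2\Lambda z/3}\Big). \tag{7}$$
Call $u$ *good* if $|Z_u-\mu_j|\le\kappa/20$. Apply (7) with $k'=k/2$, $\mathbb E\xi^2\le4$, $\Lambda=240/\kappa$ and $z=k'\rho\kappa/60$. A member fails to be good with probability at most $2e^{-c_0k\rho^2\kappa^2}\le\epsilon^2$. By Markov's inequality, all but $\epsilon m$ members are good with probability at least $1-\epsilon$.

On this event, the outliers and the members who are not good number fewer than $\alpha m/2$. Each central user is therefore within $\kappa/10$ of a good user, and within $3\kappa/20$ of some $\mu_j$. Every good user is central.

Central users near the same $\mu_j$ are at most $0.3\kappa$ apart, while those near different ones are at least $0.7\kappa$ apart. Step 4 thus chooses exactly one user per subgroup and assigns every good user correctly. This argument is valid for scores in any normed space. ∎

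It remains to show that the ideal scores are usually distinct.

**Lemma 4.** *Use the parameters of Theorem III.1. When proportion is moved from subgroup $j$ to subgroup $i$, the difference $\mu_i-\mu_j$ does not decrease. Moving an amount at least $\beta$ increases it by at least $2\kappa$.*

*Proof:* Moving an amount $h>0$ changes $\mathbf P$ to $\mathbf P'=\mathbf P+z(\mathbf R_i-\mathbf R_j)$, where $z=(1-\eta)h\ge h/2$. Put $\mathbf E=S_\lambda(\mathbf P')-S_\lambda(\mathbf P)$. By (6), the change in $\mu_i-\mu_j$ is
$$\langle\mathbf E,\mathbf R_i-\mathbf R_j\rangle\ge\|\mathbf E\|^2/z\ge0.$$

Lemma 2 also gives $\|\mathbf E-z(\mathbf R_i-\mathbf R_j)\|_{\rm op}\le2\lambda$. Take the matrix $\mathbf H$ from the separation hypothesis, for which $\|\mathbf H\|_*\le\sqrt\ell$. If $h\ge\beta$, then
$$\|\mathbf E\|\ge\langle\mathbf E,\mathbf H\rangle\ge zs-2\lambda\sqrt\ell\ge zs/2.$$
The change is therefore at least $zs^2/4\ge\beta s^2/8=2\kappa$. ∎

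Set $W_{ij}=\{w:|\mu_i-\mu_j|<\kappa\}$. Lemma 4 gives the interval property. For uniform $w$ in the simplex, $w_i$ is uniform on $[0,w_i+w_j]$ given the coordinates other than $i$ and $j$. Hence
$$\Pr[w\in W_{ij}]\le\beta\,\mathbb E(w_i+w_j)^{-1}=(K-1)\beta.$$
A union bound proves part 1. Lemma 3 proves part 2. ∎

### C. Proofs for Euclidean Metrics

**Lemma 5.** *Let $0<\theta<1$. For Euclidean metrics of dimension $d$, each $\mathbf R_j$ is within $\theta$, in the norm $\|\cdot\|$, of a matrix of rank at most $\ell(\theta)=(C/\theta)^{2d+2}$. For a regular family and large $N$, the same holds with $\ell(\theta)=n(\theta^2/8)+1$.*

*Proof:* In the Euclidean case, the sets $\{(b,c):f_j(a,b,c)=1\}$, indexed by $a$, are positivity sets of functions in a vector space of dimension at most $d+1$. Their VC dimension is thus at most $d+1$.

Haussler's theorem [23] says that, under any probability measure, a class of VC dimension $V$ has a $\delta$-cover by at most $e(V+1)(2e/\delta)^V$ of its members. Take $\delta=\theta^2/4$ and replace each row of $\mathbf R_j$ by the row of its representative. By Jensen's inequality, the squared error is at most $4\delta$.

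In the regular case take $\delta=\theta^2/8$, and choose one representative for each cell and one for the remainder. Replacing the anchor by its representative changes at most a fraction $2\delta$ of the answers. The squared error is at most $8\delta$. ∎

If $\mathbf X'$ has rank at most $\ell$, the Eckart–Young theorem gives
$$\|S_\lambda(\mathbf X)-\mathbf X\|=\Big(\sum_i\min\{\sigma_i(\mathbf X),\lambda\}^2\Big)^{1/2}\le\lambda\sqrt\ell+\|\mathbf X-\mathbf X'\|. \tag{8}$$
Write $\mathbf P_{\rm in}=\sum_jw_j\mathbf R_j$, so that $\|\mathbf P-\mathbf P_{\rm in}\|\le2\eta$. Combining Lemmas 1, 2 and 5 with (8), we obtain, with probability at least $1-C/N$,
$$\|\widehat{\mathbf S}-\mathbf P_{\rm in}\|\le\frac{C}{\rho\lambda\sqrt D}+\lambda\sqrt{K\ell(\theta)}+\theta+4\eta, \tag{9}$$
provided that the first term is at most $1$.

*Proof of Proposition 1:* For part 1, let $\mathbf Q_j$ be the matrix of squared distances with each row centered. It has rank at most $d+1$, and $L_j(t)=\mathbf Q_j(a,b)-\mathbf Q_j(a,c)$. Rescale each embedding so that $\|\mathbf Q_j\|=1$. Then $\mathbb EL_j^2=2$. Antisymmetry in $b,c$ gives
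$$
\begin{aligned}
2\langle\mathbf R_i-\mathbf R_j,\mathbf Q_i-\mathbf Q_j\rangle&=\mathbb E[(f_i-f_j)(L_i-L_j)]\\
&=2\,\mathbb E\big[(|L_i|+|L_j|)\mathbf 1_{f_i\ne f_j}\big]\ge\sqrt2\,\gamma\Delta .
\end{aligned}
$$
Since $\|\mathbf Q_i-\mathbf Q_j\|\le2$, normalizing this difference gives the required $\mathbf H$.

For part 2, the Diaconis–Graham inequality [24] states that two rankings $\pi,\pi'$ order at most $\sum_b|\pi(b)-\pi'(b)|$ unordered pairs differently. Applying it to each anchor gives $\|\mathbf R_i-\mathbf R_j\|\ge\Delta$. Lemma 5, with $\theta=\Delta/8$, gives a matrix $\mathbf X$ of the required rank within $\Delta/4$ of $\mathbf R_i-\mathbf R_j$. For $\mathbf H=\mathbf X/\|\mathbf X\|$, we get $\langle\mathbf R_i-\mathbf R_j,\mathbf H\rangle\ge\|\mathbf X\|-\Delta/4\ge\Delta/2$. ∎

*Proof of Proposition 2:* All rows of the rank matrices are permutations of one vector, so $\|\mathbf R_1\|=\|\mathbf R_2\|$. Hence
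$$|\langle\mathbf P,\mathbf R_1-\mathbf R_2\rangle|=|w_1-\tfrac12|\,\|\mathbf R_1-\mathbf R_2\|^2\ge\beta\Delta^2.$$
By Lemma 5 and (8), some $\lambda=\lambda(d,\Delta,\beta)>0$ gives $\|S_\lambda(\mathbf P)-\mathbf P\|\le\beta\Delta^2/4$. Apply Lemma 3 with $\kappa=\beta\Delta^2/2$. ∎

### D. Proof of Theorem III.3 (All Proportions)

The proof rests on a property shared by all metrics: every item is nearest to itself. Ranks are nonnegative, so their average can be near zero only if each of them is. This prevents one subgroup from erasing the geometry of another.

**Lemma 6 (No cancellation).** *Fix a regular family and $0<\delta<1$. There is $\theta_0>0$, depending only on $n(\cdot),K,\alpha,\delta$, such that the following holds for large $N$. Suppose that the items are divided into blocks, and that some matrix whose rows are equal within each block lies within $\theta_0$ of $\mathbf P_{\rm in}$. Let $\bar f_j$ be the average of $f_j$ on each product of three blocks. Then $\mathbb E_t|f_j-\bar f_j|\le38\delta$ for every $j$.*

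*Proof:* Set
$$n_1=n(\delta),\qquad\delta'=\Big(\frac{\alpha\delta^2}{4n_1}\Big)^2,\qquad n_2=(n(\delta')+1)^K,\qquad\theta_0=\frac{\delta'^2}{n_2}.$$
For each metric, take *coarse* cells at level $\delta$ with scale $h_j$, and *fine* cells at level $\delta'$ with scale $h'_j$. Intersect the $K$ fine partitions, counting each remainder as a part. This gives at most $n_2$ *joint* cells.

Choose an item $a$ uniformly. Given $a$, independently choose $a'$ uniformly from its block and $b$ uniformly from its joint cell. The item $a'$ is also uniform. Write $U_j=(\mathbf R_j+1)/2\ge0$.

*The item $b$ has small rank as seen from $a$.* Let $\nu_j(a)$ be the fraction of items within $h'_j$ of $a$. Any two of these items form a near tie with anchor $a$, so $\mathbb E\nu_j(a)^2\le\delta'$. Unless $a$ lies in the fine remainder, $U_j(a,b)\le\nu_j(a)$. Therefore
$$\mathbb EU_j(a,b)\le\delta'+\sqrt{\delta'}\le2\sqrt{\delta'}. \tag{10}$$

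*It also has small rank as seen from $a'$.* By hypothesis, rows $a$ and $a'$ of $\mathbf P_{\rm in}$ have expected mean absolute difference at most $2\theta_0$. Joint cells with fewer than $\delta'N/n_2$ items contain at most $\delta'N$ items in total. Consequently,
$$\mathbb E|\mathbf P_{\rm in}(a,b)-\mathbf P_{\rm in}(a',b)|\le2\delta'+2\theta_0n_2/\delta'=4\delta'.$$
With (10), this gives $\sum_jw_j\mathbb EU_j(a',b)\le4\sqrt{\delta'}$. Every term is nonnegative and $w_j\ge\alpha$. Hence, for each $j$,
$$\mathbb EU_j(a',b)\le4\sqrt{\delta'}/\alpha=\delta^2/n_1. \tag{11}$$

*The items $a$ and $a'$ are close in every metric.* Let $x$ be either $a$ or $a'$. Except with probability $2\delta$, it belongs to a coarse cell with at least $\delta N/n_1$ items. In that case, $\mathrm d_j(x,b)>h_j$ forces $U_j(x,b)\ge\delta/n_1$. By (10), (11) and Markov's inequality, $\Pr[\mathrm d_j(x,b)>h_j]\le3\delta$. The triangle inequality gives
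$$\Pr[\mathrm d_j(a,a')>2h_j]\le6\delta.$$

Finally, take a uniform triplet $t$ and resample its three items independently within their blocks, obtaining $t'$. Except with probability $18\delta$, the difference of the two distances changes by at most $8h_j$. Resolvability gives $\Pr[f_j(t)\ne f_j(t')]\le19\delta$. Since $\bar f_j(t)=\mathbb E[f_j(t')\mid t]$, the claim follows. ∎

Take $\delta=\Delta/76$. In (9), choose $\theta$ small, then $\lambda$ small, and then $D$ large. For small enough $\eta$, this gives $\|\widehat{\mathbf S}-\mathbf P_{\rm in}\|\le\theta_0/2$. The rank of $\widehat{\mathbf S}$ is at most the constant $r_0=4/\lambda^2$.

Measure rows by their root mean square. Replace each row of norm greater than $2$ by zero. This cannot increase the error, because the rows of $\mathbf P_{\rm in}$ have norm at most $1$. Next, round the coordinates of every row, in an orthonormal basis of the row space, to multiples of $\theta_0/\sqrt{r_0}$. The result is within $\theta_0$ of $\mathbf P_{\rm in}$, and it has at most a constant number $n_0$ of distinct rows. Let equal rows define the blocks.

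Replace the score in Step 3 by a vector. For each product $G$ of three blocks, its coordinate is
$$Z_u(G)=\frac2{k\rho}\sum y\,\mathbf 1_{t\in G},$$
summed over the second-half answers of $u$. For subgroup $j$, this coordinate has mean $\mathbb E_t[f_j\mathbf 1_G]$.

By Lemma 6, the mean vectors of different subgroups have $\ell_1$ distance at least $2\Delta-76\delta=\Delta$. Their $\ell_\infty$ distance is thus at least $\kappa=\Delta/n_0^3$. By (7), a member's score is within $\kappa/20$ of its mean in $\ell_\infty$, except with probability $2n_0^3e^{-c_0k\rho^2\kappa^2}\le\epsilon^2$. The Markov and grouping arguments of Lemma 3 complete the proof. ∎

### E. Proof of Theorem III.5 (Exact Clustering)

We first record a Chernoff bound. Put $\omega=\sqrt{(1-q)/q}$. For Poisson$(k')$ answers and fixed functions $g,g':\mathcal T\to\{-1,0,1\}$,
$$\Pr\Big[\sum yg'(t)\ge\sum yg(t)\Big]\le\exp\Big(k'\big(\mathbb E\,\omega^{y(g'(t)-g(t))/2}-1\big)\Big). \tag{12}$$
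If $g$ is the true answer function and $g'$ reverses it on a fraction $z$ of the triplets, the exponent is $-k'z(1-2\sqrt{q(1-q)})$. Changing $g$ and $g'$ on an $o(1)$ fraction changes the exponent by $o(k')$.

*Part 1.* Split the answers into three independent portions, with fractions $\xi$, $\xi$ and $1-2\xi$. Here $\xi>0$ is fixed and satisfies $(1-2\xi)(1+\zeta)>1$. Since $k\to\infty$, Theorem III.1 or III.3 applied to the first portion misplaces $o(m)$ users.

Apply Steps 1 and 2 separately to each estimated subgroup, using the second portion. Let $D\to\infty$ slowly, which is possible because $mk/N\to\infty$, and set $\lambda=D^{-1/4}$. Misplaced users act as an $o(1)$ fraction of outliers. By (9), we obtain matrices with $\|\widehat{\mathbf R}_j-\mathbf R_j\|=o(1)$.

Put $\hat f_j(a,b,c)=\operatorname{sign}(\widehat{\mathbf R}_j(a,b)-\widehat{\mathbf R}_j(a,c))$. Each row of $\mathbf R_j$ is a permutation of a grid with spacing $2/N$. Hence, for every $h>0$,
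$$\Pr_t[\hat f_j\ne f_j]\le2h+2\|\widehat{\mathbf R}_j-\mathbf R_j\|^2/h^2 .$$
This probability is therefore $o(1)$.

Using the third portion, assign each user to the $j$ that maximizes $\sum y\hat f_j(t)$. By (12), the probability of any mistake is at most $mK\exp(-(1-2\xi)k(I-o(1)))=o(1)$.

*Part 2.* Take subgroups $i,j$ whose disagreement is $\Delta$. For a member of $i$, the numbers of answers favoring $i$ and favoring $j$ are independent Poisson variables with means $k\Delta(1-q)$ and $k\Delta q$. When the two counts are equal, the user's record has the same likelihood under both labels.

By Stirling's formula, both counts equal $\lfloor k\Delta\sqrt{q(1-q)}\rfloor$ with probability at least $c_0e^{-kI}/(1+k)$. Each label therefore has Bayes error $\Omega(m^{-1+\zeta}/\log m)$. Given the metrics, users are independent. The probability of recovering all labels thus tends to zero, even allowing for $K!$ relabelings. ∎

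### F. Proof of Theorem III.4 (Computational Gap)

*Part 1.* We use a standard counting argument; compare [12]. Warren's theorem [25] bounds the number of strict sign patterns of $M\ge v$ quadratics in $v$ variables by $(CM/v)^v$. Hence there are at most $e^{CN\log N}$ answer functions in dimension $3$. The choices of two such functions and an assignment of users to them number at most $e^H$, where $H=CN\log N$.

Select the choice that agrees with the most answers. Apply (12) to pairs (user, triplet), using $1-2\sqrt{q(1-q)}\ge\rho^2/2$. With probability at least $1-e^{-H}$, the selected choice is wrong on at most a fraction $z=4H/(\rho^2mk)$ of these pairs.

At most $2zm/\Delta\le m/100$ users then receive a function with error at least $\Delta/2$. The remaining users include members of both subgroups, and those from different subgroups cannot share a function. They are therefore all placed correctly.

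*Part 2.* Let $N=2n$, with items $a_1,\dots,a_n,b_1,\dots,b_n$. Given signs $\phi,\psi\in\{\pm1\}^n$, define the embedding of subgroup $\sigma\in\{\pm1\}$ by
$$a_i\mapsto(3^i,\ 0,\ h\phi_i),\qquad b_l\mapsto h'\,(0,\ 3^l,\ \sigma h\,l\psi_l).$$
Choose $h>0$ sufficiently small, and then $h'>0$ sufficiently small in terms of $h$ and $n$. The set $\{0,3,9,\dots\}$ contains no three-term arithmetic progression. Triplets whose last two items differ fall into three cases.

- At least one of the last two items is some $a_i$. The answer is that of the line configuration $a_i\mapsto3^i$, $b_l\mapsto0$.
- All three items are among the $b_l$. The answer is that of the line configuration $b_l\mapsto3^l$.
- The triplet is $(a_i,b_l,b_{l'})$. Here
$$\mathrm d_\sigma(a_i,b_l)^2=9^i+h^2-2h'h^2\,\sigma\phi_i\psi_l\,l+h'^2(9^l+h^2l^2).$$
For $l>l'$, the answer is therefore $-\sigma\phi_i\psi_l$.

The answers in the first two cases are known and do not depend on $\sigma,\phi,\psi$. The two subgroups give opposite answers in the third case. Thus $\Delta=(1-1/n)/8\ge1/9$ for $n\ge9$.

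Now take a 3-XOR instance on $3n$ variables. Name its three thirds $\sigma$, $\phi$ and $\psi$, and let $\sigma_u$ be the label of user $u$. With probability $1-o(1)$, both subgroups have at least $n/3$ members. Keep the constant fraction of samples whose three indices lie in the respective thirds. Such a sample $(u,i,l,z)$ gives a noisy value $z$ of $\sigma_u\phi_i\psi_l$.

Generate Poisson$(mk)$ records as follows.

- With probability $1-\Delta$, draw a uniform user and a uniform triplet outside the third case, and simulate the known noisy answer.
- Otherwise, draw fresh samples $(u,i,l,z)$, each with a uniform $l'\in[n]$, until $l'<l$. With equal probability, record for user $u$ either the answer $-z$ to $(a_i,b_l,b_{l'})$ or the answer $z$ to $(a_i,b_{l'},b_l)$.

For a planted instance, these records have the law specified by A1 and A2. With probability $1-o(1)$, generating them uses $O(n^{3/2-\zeta})$ samples.

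Run the supposed clustering algorithm to obtain $\hat\sigma\in\{\pm1\}^n$. In the planted case, $|\hat\sigma^\top\sigma|\ge n/2$ with probability at least $2/3-o(1)$. From $n\log^2n$ further samples, form the matrix $\sum\hat\sigma_u\,z\,e_ie_l^\top$.

In the unnormalized spectral norm, its conditional mean has size at least $(\rho/2)\log^2n$ whenever the clustering succeeded. If the sample labels are fair coins, its mean is zero. In either case, the summands have norm $1$ and the matrix variance is at most $\log^2n$. The matrix Bernstein inequality [26] therefore bounds the deviation by $O(\log^{3/2}n)$ with probability $1-o(1)$.

Thresholding this norm distinguishes the two cases with constant advantage. The test uses fewer than $n^{3/2-\zeta/2}$ samples, contradicting the conjecture. ∎

## V. Conclusions and Future Work

Triplets share items, and this lets a learner cluster users long before most triplets have been asked. For Euclidean metrics with a margin, $\Theta(Nd)$ answers are necessary and sufficient when each user gives a bounded number, outside a small set of proportions. For regular metrics, $O(N)$ answers suffice for all proportions. Without either restriction, a conditional computational barrier appears in dimension three.

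The constant in Theorem III.3 is very large, and it remains open whether $O(Nd)$ answers suffice for all proportions under a margin condition alone. We also do not know whether the computational gap occurs in the plane, or what the optimal total is when both $d$ and $k$ grow.
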